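# On the computational limits of the optimal usage of labelled examples in semi-supervised multi-class Gaussian classification

Claude

*Autonomous unpublished manuscript*

## Abstract

With infinitely many unlabelled examples, an identifiable mixture is known up to a permutation of its $K$ components. Ortigosa-Hernández, Inza and Lozano [1] estimate this permutation from $l$ labelled examples by a polynomial-time procedure, $\mathrm{PC}_{\mathrm{SSL}}$, which they present as optimal. We determine how far it can be improved in their experimental model: equiprobable univariate Gaussians with equally spaced means, here with any fixed rational spacing.

For $l=K$, $\mathrm{PC}_{\mathrm{SSL}}$ misses the smallest attainable probability of error by a constant. A deterministic polynomial-time procedure misses it by at most $\exp(-A\log^3K)$, for any prescribed $A$. The exponent 3 is the best possible. Under the randomised exponential time hypothesis, for $\log^3K\le l\le K\log K$ and any $\varepsilon>0$, no polynomial-time procedure comes within $\exp(-\log^{3+\varepsilon}K)$ of the optimum for all large $K$. The proof encodes 3-SAT in a Vandermonde permanent of almost linear order, and recovers that permanent from the decisions of any nearly optimal classifier.

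**Keywords:** Semi-supervised learning, probability of error, multi-class classification, permanent, exponential time hypothesis.

## 1 Introduction

In the framework of Castelli and Cover [2], the unlabelled data reveal the components of a mixture and the labelled data name them. For two classes, a likelihood ratio test does the naming. The multi-class extension in [1] chooses the most likely of the $K!$ permutations with the Hungarian algorithm, and then classifies as if that permutation were true.

The proof of Theorem 2 in [1] shows that this choice maximises the probability of recovering the whole permutation. Classifying a new instance is a different task, and its optimal rule averages over all permutations. It is therefore natural to ask how much is lost by not averaging, and how much of the loss an efficient procedure can recover.

We answer both questions for the equally spaced Gaussian model of [1, Section 8], with fixed rational spacing. The *gap* of a procedure is its probability of error minus the smallest one attainable from the same data.

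- For $l=K$ and $K$ large, every procedure that commits to one permutation has a gap bounded away from zero (Theorem 1).
- For every $A$ and every $l$, a gap of $\exp(-A\log^3K)$ is attainable in deterministic polynomial time (Theorem 2).
- The main result is a matching lower bound. Under the randomised exponential time hypothesis, for $\log^3K\le l\le K\log K$, every polynomial-time procedure has gap at least $\exp(-(\log K)^{3+o(1)})$ for infinitely many $K$ (Theorem 4).

The lower bound concerns the average error on data drawn from one explicit mixture for each $K$. Its range of $l$ includes $l_K=K\sum_{i=2}^K1/i$, the expected number of examples needed to see $K-1$ labels, which is studied in [1].

Section 2 sets out the framework and Section 3 reviews earlier work. Section 4 proves the first two results. Section 5 constructs hard Vandermonde permanents, and Section 6 derives the lower bound from them. Sections 7 and 8 contain remarks and a summary.

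## 2 General notation and framework

### 2.1 Framework

Fix a rational $\delta>0$. The components are unit-variance Gaussians with means $0,\delta,\dots,(K-1)\delta$. After the observations are divided by $\delta$, their densities are

$$f_j(x)=\frac{\delta}{\sqrt{2\pi}}\,q^{(x-j)^2},\qquad q=e^{-\delta^2/2},\qquad 0\le j<K.$$

They are known, which corresponds to having $u=\infty$ unlabelled examples. We write $R_j$ for the region where $f_j$ is largest.

As in [1], the correspondence $\sigma$ from the $K$ labels to the components is a uniformly random bijection. Given $\sigma$, the pairs $(x^{(i)},c^{(i)})$, $0\le i\le l$, are independent, with $c^{(i)}$ uniform and $x^{(i)}\sim f_{\sigma(c^{(i)})}$. A procedure $\mathcal A$ receives $K$, the labelled sample $\mathcal L=((x^{(i)},c^{(i)}))_{i=1}^l$ and $x^{(0)}$. It predicts $c^{(0)}$.

Let $P_e(l,\infty)$ be the smallest probability of error over all procedures. The gap of $\mathcal A$ is

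$$\Delta_{\mathcal A}(K,l)=P\big(\mathcal A(\mathcal L,x^{(0)})\ne c^{(0)}\big)-P_e(l,\infty).$$

Logarithms are natural. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on $\delta$ unless they are called absolute.

### 2.2 The optimal rule

A label $c$ is *seen* if it has $n_c\ge1$ examples in $\mathcal L$, and then $\bar x_c$ denotes their mean. The posterior is

$$P(\sigma\mid\mathcal L)\propto\prod_{c\text{ seen}}q^{\,n_c(\bar x_c-\sigma(c))^2}.\tag{1}$$

Define the *score* $S_c(x)=\sum_jP(\sigma(c)=j\mid\mathcal L)f_j(x)$. Given $\mathcal L$, the pair $(x^{(0)},c^{(0)})$ has density $S_c(x)/K$. Hence the optimal rule maximises the score, and

$$\Delta_{\mathcal A}(K,l)=\frac1K\,E\int\Big(\max_cS_c(x)-S_{\mathcal A(\mathcal L,x)}(x)\Big)\,dx.\tag{2}$$

### 2.3 Computational assumptions

A procedure is a possibly randomised Turing machine that reads the binary digits of the observations on demand. It is *polynomial-time* if it always stops within $(Kl)^{O(1)}$ steps.

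The randomised exponential time hypothesis (rETH) states that, for some $s>0$, no bounded-error randomised algorithm decides 3-SAT on $n$ variables in time $O(2^{sn})$. We use a known consequence of the isolation lemma for CNF formulae [10] and the sparsification lemma [11]; see also [8].

**Fact 1.** *Under rETH, no bounded-error randomised algorithm decides in time $2^{o(k)}$ whether a 3-CNF formula with $k$ clauses is satisfiable, even under the promise that it has at most one satisfying assignment.*

## 3 Literature review

Earlier work falls into three groups. Table 1 compares the resulting guarantees with ours.

| Polynomial-time procedure | Gap in the model of Section 2 | Conditions |
|---|---|---|
| $\mathrm{PC}_{\mathrm{SSL}}$ [1], Voting [3] | at least a constant (Theorem 1) | $l=K$, large $K$ |
| Permanent approximation [5] | at most $K^{-A}$ | any fixed $A$ |
| Algorithm 1 | at most $\exp(-A\log^3K)$ | any fixed $A$ |
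| Any procedure | at least $\exp(-(\log K)^{3+o(1)})$ | rETH, $\log^3K\le l\le K\log K$, infinitely many $K$ |

*Table 1: Distance from the optimal probability of error.*

### 3.1 Labelling the components

**Chen and Li [3]; Dan et al. [4].** Voting [3] matches labels to regions by counting. Dan et al. [4] bound the number of labelled examples with which maximum likelihood and majority voting recover the permutation. Like [1], both works classify through a single estimated correspondence.

### 3.2 Computing the posterior

**Jerrum, Sinclair and Vigoda [5].** By (1), the scores are ratios of permanents of non-negative matrices. The approximation scheme of [5] therefore gives gap $\epsilon$ in time polynomial in $K$, $l$ and $1/\epsilon$. This is the best earlier guarantee we know.

**Fan, Wee and Yang [6].** For a related one-dimensional planted matching model, these authors approximate the posterior marginals locally, to any fixed average accuracy. Their analysis uses boundary variables that form a Markov chain along the line. Algorithm 1 uses states of this kind. Its new ingredient is a truncation with $\exp(O(b^{1/3}))$ states per cut and failure probability $e^{-b}$, for $b\ge\log K$.

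### 3.3 Hardness of permanents

**Valiant [7]; Dell et al. [8]; Curticapean, Limaye and Srinivasan [9].** General permanents are #P-hard [7] and require exponential time under rETH [8]. In our model, however, a label with one example supplies a row with only one free parameter. Up to row and column factors, such rows form a Vandermonde matrix, whose permanent is a monomial symmetric polynomial. Certain families of these polynomials are VNP-complete [9].

Polynomial reductions alone cannot locate the exponent 3. That requires a reduction of almost linear size, together with a transfer from exact evaluation to average classification error.

## 4 Semi-supervised multi-class learning strategies

### 4.1 Committing to one permutation

**Theorem 1. *(Gap of permutation procedures)*** *Suppose that $\mathcal A$ uses $\mathcal L$ to assign the labels bijectively to the regions $R_j$, and predicts the label of the region containing $x^{(0)}$. Then $\Delta_{\mathcal A}(K,K)\ge c(\delta)>0$ for all large $K$. This includes $\mathrm{PC}_{\mathrm{SSL}}$ and Voting.*

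*Proof.* The point $x^{(0)}$ is independent of $(\sigma,\mathcal L)$. Let $\xi\sim N(0,\delta^{-2})$. An interior region $R_j$ has probability $K^{-1}P(j-K+\frac12\le\xi\le j+\frac12)$. An end region has probability $K^{-1}\sum_{0\le i<K}P(\xi\le\frac12-i)$. For large $K$, all these probabilities lie between $1/(3K)$ and $O(1/K)$.

Let $U$ be the number of unseen labels, so that $EU\ge K/4$. The event $B$ that $\mathcal A$ predicts an unseen label then has probability at least $1/12$. Write $p_c=P(c^{(0)}=c\mid\mathcal L,x^{(0)})$. By symmetry, $p_c\le1/U$ for every unseen $c$. So the probability that $B$ occurs and the prediction is right is $O(1/K)$.

Let $\hat c$ be the label of the example nearest to $x^{(0)}$. We claim that, for some constant $r$,

$$P\big(|\sigma(\hat c)-x^{(0)}|>r\big)\le1/48.$$

For an integer $t\le K$, with probability at least $1-e^{-t}$ some example comes from a component within $t$ of $\sigma(c^{(0)})$. Hence there is a constant $r_0$ such that, except with probability $1/96$, some example lies within $r_0$ of $x^{(0)}$. The expected number of such examples whose component is farther than $r$ from $x^{(0)}$ is at most $2\sum_{i\ge0}P(|\xi|\ge r+i-r_0)$. This is at most $1/96$ for large $r$, which proves the claim.

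By Markov's inequality, except with probability $1/24$, the posterior puts $\sigma(\hat c)$ within $r$ of $x^{(0)}$ with probability at least $1/2$. In that case

$$p_{\hat c}\ge c_0:=\frac{q^{r^2}}{2\sup_x\sum_{j\in\mathbb Z}q^{(x-j)^2}}.$$

Restricting the expected regret to $B$ gives $\Delta_{\mathcal A}\ge c_0(1/12-1/24)-O(1/K)$. □

### 4.2 Truncated averaging

For each seen label, compute an integer $y_c$ with $|y_c-\bar x_c|\le1$. A *cut* is a half-integer $h\in[-\frac12,K-\frac12]$. At each cut, give the seen labels ranks $\mathrm{rk}_h(c)=1,2,\dots$ in increasing order of $|y_c-h|$, breaking ties by label.

A label $c$ *crosses* $h$ under $\sigma$ if $h$ lies between $y_c$ and $\sigma(c)$. Put

$$\mathcal E_h(\sigma)=\sum_{c\text{ crosses }h}\mathrm{rk}_h(c)^2.$$

**Lemma 1.** *For the true correspondence, every cut and every $T$, we have $P(\mathcal E_h(\sigma)>T)\le Ce^{-T/C}$, where $C$ depends only on $\delta$.*

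*Proof.* Condition on $\sigma$ and on the labels in $\mathcal L$. The variables $G_{\sigma(c)}=\delta\sqrt{n_c}\,(\bar x_c-\sigma(c))$ are independent standard normals. Extend them to an independent standard normal family $(G_j)_{j\in\mathbb Z}$, and set $X_j=1+|G_j|/\delta$. Then $|y_c-\sigma(c)|\le X_{\sigma(c)}$. Define

$$J=\{j:X_j\ge|j-h|/2\},\qquad Y=\sum_{j\in J}X_j^2.$$

The $i$-th nearest integer to $h$ is at distance at least $i/4$, so $Y\ge|J|^3/192$.

Suppose that $c$ crosses $h$, and let $j=\sigma(c)$. Then $j\in J$ and $|y_c-h|\le X_j$. Any label $c'$ with $|y_{c'}-h|\le X_j$ has either $|\sigma(c')-h|\le2X_j$ or $\sigma(c')\in J$. Hence $\mathrm{rk}_h(c)\le5X_j+|J|$, and

$$\mathcal E_h(\sigma)\le50Y+2|J|^3\le434Y.$$

For $\lambda=\delta^2/8$, independence gives

$$Ee^{\lambda Y}\le\exp\Big(\sum_jE\big[e^{\lambda X_0^2}\mathbb 1(|j-h|\le2X_0)\big]\Big)\le\exp\big(E[5X_0e^{\lambda X_0^2}]\big)<\infty.$$

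Markov's inequality completes the proof. □

Call $\sigma$ *admissible* if $\mathcal E_h(\sigma)\le T$ at every cut.

> **Algorithm 1** Truncated averaging with accuracy parameter $b$
>
> LEARNING TASK:
> - **Stage 1** Obtain the components from the unlabelled data.
> - **Stage 2** Set $T=C'(b+\log K)$, with $C'$ a large constant. Compute, up to a common factor, the total weight $\mu_{cj}$ under (1) of the admissible correspondences with $\sigma(c)=j$.
>
> CLASSIFICATION TASK:
> - **Stage 3** Predict a label that maximises $\sum_j\mu_{cj}f_j(x^{(0)})$.

**Theorem 2. *(Upper bound of the gap)*** *For all $K\ge2$ and $l,b\ge1$, Algorithm 1 has gap at most $e^{-b}$ and runs deterministically in time $(Kl)^{O(1)}\exp(O(b^{1/3}))$. In particular, for every fixed $A$, gap $\exp(-A\log^3K)$ is attainable in polynomial time.*

*Proof.* Define $\tilde S_c$ like $S_c$, but with $P(\sigma(c)=j,\ \sigma\text{ admissible}\mid\mathcal L)$ in the sum. The algorithm maximises $\tilde S_c$. Since $\tilde S_c\le S_c$, the integrand of (2) is at most $\sum_c(S_c-\tilde S_c)$. With exact arithmetic, the gap is therefore at most $P(\sigma\text{ is not admissible})$. By Lemma 1, this is at most $e^{-b}/3$ when $C'$ is large.

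For Stage 2, build a layered graph. Its nodes at the cut $h$ are the sets $D$ of seen labels with $\sum_{c\in D}\mathrm{rk}_h(c)^2\le T$. With $s=T^{-2/3}$, their number is at most

$$e^{sT}\prod_{r\ge1}(1+e^{-sr^2})\le\exp(sT+s^{-1/2})=\exp(2T^{1/3}),$$

and they can be listed by depth-first search. The node $D$ represents the set $\{c:y_c<h\}\,\triangle\,D$ of seen labels placed to the left of $h$.

Join a node at $j-\frac12$ to a node at $j+\frac12$ in two cases:

- if they represent the same set, the arc has weight 1;
- if the second set is the first plus one label $c$, the arc has weight $q^{n_c(\bar x_c-j)^2}$.

The paths from the empty set at the first cut to the full set at the last cut are exactly the admissible placements of the seen labels. Forward and backward sums give $\mu_{cj}$ for each seen $c$. The unseen labels share equally the weight of the paths that leave $j$ vacant.

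Finally, predict arbitrarily if some observation exceeds $K+C'(b+\log l)$ in absolute value. This has probability at most $e^{-b}/3$. Otherwise the computation consists of sums and products of non-negative numbers with polynomially bounded exponents. Floating-point arithmetic with $O(b+\log(Kl))$ bits then adds at most $e^{-b}/3$ to the gap. □

## 5 Complexity of the Vandermonde permanent

Define

$$V(z_1,\dots,z_m)=\sum_{\tau}\prod_{i=1}^m z_i^{\tau(i)},$$

where $\tau$ ranges over the bijections $\{1,\dots,m\}\to\{0,\dots,m-1\}$. We encode a formula with $k$ clauses in a value of $V$ with $m=k^{1+o(1)}$. All constants in this section are absolute.

### 5.1 From formulae to orientations

Consider a loopless multigraph with edge weights $w_e$ and vertex targets $t_v$. A *valid orientation* gives each edge to one of its ends, so that every vertex $v$ receives total weight $t_v$.

**Lemma 2.** *A 3-CNF formula with $k$ clauses can be converted in polynomial time into such a multigraph with $O(k)$ vertices, degrees 3 or 4, and weights and targets in $\{1,2,3\}$. Its valid orientations are in bijection with the satisfying assignments of the variables occurring in the formula.*

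*Proof.* Repeat literals so that every clause has three. Replace $\ell_1\vee\ell_2\vee\ell_3$ by the equations

$$\ell_1+\ell_2+2y+y'=2,\qquad y+\neg\ell_3+y''=1,$$

with new Boolean variables $y,y',y''$. These have one solution if the clause is true, and none otherwise.

For each equation $\sum w_i\ell_i=t$, create vertices $F$ and $\bar F$ with targets $t$ and $\sum w_i-t$. For a variable with $r$ occurrences, of coefficients $w_1,\dots,w_r$, create vertices $v_i,\bar v_i$ with target $w_i+1$. Add the following edges:

- a *heavy* edge $v_i\bar v_i$ of weight $w_i+1$;
- an edge $\bar v_iv_{i+1}$ of weight 1, with indices modulo $r$;
- edges $v_iF$ and $\bar v_i\bar F$ of weight $w_i$, where $F$ is the equation of the $i$-th occurrence. If that occurrence is negated, exchange $F$ and $\bar F$.

Each $v_i$ or $\bar v_i$ must receive either its heavy edge alone or both of its other edges. If $v_i$ receives its heavy edge, then so does $v_{i+1}$. Thus either all the $v_i$ receive their heavy edges, which we read as *true*, or all the $\bar v_i$ do.

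The vertices $F$ and $\bar F$ then receive $\sum w_i\ell_i$ and $\sum w_i(1-\ell_i)$. Both meet their targets exactly when the equation holds. □

### 5.2 From orientations to small integers

The next construction borrows three devices. These are the actual and dummy copies of Garey and Johnson [12], random digit-by-digit routing [13], and Behrend's convexity argument [14]. Behrend's sets were used in fine-grained reductions in [15].

**Lemma 3.** *Given a multigraph as in Lemma 2 with $n$ vertices, one can compute in expected polynomial time integers $a_1,\dots,a_\nu$ and $M$, with $\nu,M\le ne^{O(\sqrt{\log n})}$, such that the following holds for every $m\ge M$. The partitions of $\{1,\dots,\nu\}$ into blocks of size at most 5, each with $a$-sum divisible by $m$, are in bijection with the valid orientations. All these partitions have the same multiset of block sizes.*

*Proof.* **Addresses.** Let $d=\lceil\sqrt{\log n}\rceil$ and $B=\lceil n^{1/d}\rceil$, so that $n\le B^d\le2^dn$. Give the vertices independent uniform addresses $g(v)\in\{0,\dots,B-1\}^d$.

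Replace each edge $vv'$ of weight $w$ by a path of edges $e_0,\dots,e_d$, all of weight $w$, whose inner vertices have target $w$. Each inner vertex takes exactly one edge. So exactly one end of the path receives an edge, and that choice determines the rest. Valid orientations are thus preserved bijectively.

Give $e_h$ the address

$$g(e_h)=\big(g(v')_1,\dots,g(v')_h,\ g(v)_{h+1},\dots,g(v)_d\big).$$

All edges at an original vertex have its address. The addresses of $e_{h-1}$ and $e_h$ agree outside coordinate $h$.

The original edges split into at most 7 matchings. Within one matching and for fixed $h$, the addresses $g(e_h)$ are independent and uniform. A given address occurs at least $t$ times among them with probability at most $1/t!$. By a union bound, with probability at least $1/2$ every address carries $O(d\log n)$ edges in total. Resample until this holds, and give distinct serial numbers to the edges that share an address.

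The *colour* of $e_h$ consists of $h$, its serial number, and coordinates $h$ and $h+1$ of its address, where these exist. Number the colours $1,\dots,\Gamma$. Here $\Gamma=O(d^2B^2\log n)=e^{O(\sqrt{\log n})}$.

**Items.** For an edge $e$ of colour $\chi$, put

$$\phi(e)=\big(g(e),\ \|g(e)\|^2,\ \chi,\chi^2,\chi^3,\chi^4,\ 1\big).$$

Each edge gives two items, $(w_e,\phi(e))$ and $(0,\phi(e))$. Each vertex, original or inner, gives the item $-(t_v,\sum_{e\ni v}\phi(e))$. A *star* consists of the item of a vertex $v$ and one item of each edge at $v$, such that the first coordinates sum to zero.

Every star sums to zero. Conversely, take a non-empty set of at most five items with zero sum. By the last coordinate, its number of edge items equals the total degree of its vertex items. All degrees are at least 2, so it has exactly one vertex item, say that of $v$, and $r=\deg v\le4$ edge items.

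Let $e^1,\dots,e^r$ be the edges at $v$. Four power sums determine a multiset of $r\le4$ numbers. So the edges behind the chosen items can be listed as $\tilde e^1,\dots,\tilde e^r$, with $\tilde e^i$ of the same colour as $e^i$. The two lists also have equal sums of addresses and equal sums of squared norms. If $v$ is original, it follows that

$$\sum_i\|g(\tilde e^i)-g(v)\|^2=\sum_i\|g(e^i)-g(v)\|^2=0.$$

If $v$ lies between $e_{h-1}$ and $e_h$, the colours show that $g(\tilde e^i)$ and $g(e^i)$ agree in coordinate $h$. The same calculation then applies to the remaining coordinates.

In both cases $\tilde e^i$ and $e^i$ have the same address and serial number, so they coincide. The set is therefore a star.

Partitions into stars correspond bijectively to valid orientations: an edge goes to the end whose star contains $(w_e,\phi(e))$. The block sizes are always the numbers $\deg v+1$.

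**Packing.** Let $M_i$ bound the absolute value of coordinate $i$ over all items. Map a vector $(y_i)$ to the integer $\sum_iy_i\prod_{i'<i}(10M_{i'}+1)$, and put $M=\prod_i(10M_i+1)$.

A sum of at most five items is mapped into $(-M/2,M/2)$, and it is mapped to zero only if it is the zero vector. So its image is divisible by $m\ge M$ exactly when the vector sum vanishes. Finally, $\nu=O(nd)$ and $M\le(41B)^d\,O(dB^2\Gamma^{10})=ne^{O(\sqrt{\log n})}$. □

### 5.3 Evaluation at roots of unity

**Theorem 3. *(Almost linear encoding)*** *There are an absolute constant $C_0$ and an expected polynomial-time algorithm with the following property. Given a 3-CNF formula with $k\ge2$ clauses, it returns integers $\nu\le m$ and $a_1,\dots,a_m$, with $k\le m\le ke^{C_0\sqrt{\log k}}$. For $\omega=e^{2\pi\mathrm i/m}$, the number*

$$V(\omega^{a_1},\dots,\omega^{a_m})\big/(m-\nu)!$$

*is an integer. It is divisible by 5 exactly when the number of satisfying assignments is.*

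*Proof.* Apply Lemmas 2 and 3. Take the least $m\ge\max(k,\nu,M)$ not divisible by 5, and set $a_i=0$ for $i>\nu$. The displayed number is the sum of $\omega^{\sum_ia_i\tau(i)}$ over the injections $\tau:\{1,\dots,\nu\}\to\{0,\dots,m-1\}$. By Möbius inversion on the partition lattice, it equals

$$\sum_{\mathcal P}\ \prod_{I\in\mathcal P}(-1)^{|I|-1}(|I|-1)!\;m\;\mathbb 1\Big(m\ \Big|\ \sum_{i\in I}a_i\Big),$$

where $\mathcal P$ ranges over the partitions of $\{1,\dots,\nu\}$.

Modulo 5, the factorial removes every partition with a block of size at least 6. By Lemma 3, the remaining non-zero terms correspond to the satisfying assignments. They all have the same value, which is not divisible by 5. □

By Fact 1, Vandermonde permanents of order $m$ at $m$-th roots of unity therefore require time $\exp(m^{1-o(1)})$ under rETH.

## 6 Probability of error of polynomial-time procedures

Throughout this section, $m$ is large in terms of $\delta$, and $W=m^2$. Points $z\in[\frac1{12},1]^m$ are assumed computable to any precision in polynomial time. For $0\le r\le m$ and a set $H$ of components, define

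$$u_r(H)=\sum_\tau\prod_{i=1}^rz_i^{\tau(i)}q^{\tau(i)^2},\qquad Z_r=u_r(\emptyset),$$

where $\tau$ ranges over the injections $\{1,\dots,r\}\to\{0,\dots,W-1\}\setminus H$.

Put $Q_r=\sum_{j<r}j^2$. For $|H|\le3$, counting the terms and considering the first $r$ available components gives

$$12^{-r(r+2)}q^{Q_r+3r^2+6r}\le u_r(H)\le W^rq^{Q_r}.$$

Hence there is $\Lambda=O(m^2)$ such that

$$|\log u_r(H)-\log u_r(H')|\le\Lambda\qquad\text{whenever }|H|,|H'|\le3.\tag{3}$$

We first recover $V$ from $Z_m$, and then recover $Z_m$ from a classifier.

### 6.1 From likelihoods to Vandermonde permanents

**Lemma 4.** *There is a constant $a=a(\delta)$ such that the following holds with $\kappa=e^{-am^2}$. Any value of $V$ at $m$-th roots of unity can be computed to within $1/4$, in polynomial time, from approximations with relative error at most $m^6\kappa$ of $Z_m(z)$ at polynomially many points $z\in[\frac1{12},1]^m$.*

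*Proof.* Let the arguments of $V$ be $e^{\mathrm i\varphi_1},\dots,e^{\mathrm i\varphi_m}$. Put

$$p_j(t)=\cos\varphi_j+t\sin\varphi_j+2(1+t^2),\qquad z_j=\lambda p_j(t)/6.$$

Then $p_j(\mathrm i)=e^{\mathrm i\varphi_j}$, and $z_j\in[\frac1{12},1]$ for $\lambda,t\in[\frac12,1]$.

Choose a positive integer $C_1$ with $\delta^2(C_1^2-1)/2\ge13C_1+3$. Set $a=13C_1+3$ and $w=C_1m\le W$. Let $G(\lambda,t)$ be $q^{-Q_m}$ times the part of $Z_m$ in which every $\tau(i)<w$. It is a polynomial of degree at most $n=2mw$ in each variable. With $D=\binom m2$, its coefficient of $\lambda^D$ is $6^{-D}V(p_1(t),\dots,p_m(t))$.

The sum $Z_m$ has at most $W^m\le e^{m^2}$ terms. On $[\frac12,1]^2$, each term is at most $q^{Q_m}$, and each omitted term is at most $q^{Q_m+w^2-m^2}$. The given approximations therefore determine $G$ on this square with absolute error at most

$$\eta=e^{m^2}\big(q^{w^2-m^2}+m^6\kappa\big)\le e^{m^2}(1+m^6)\kappa.$$

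Interpolate on $n+1$ equally spaced points of $[\frac12,1]$ in each variable. In one variable, the absolute values of all the coefficients of the Lagrange polynomials sum to at most

$$\sum_{j=0}^n\frac{2^n(2n)^n}{j!\,(n-j)!}\le(8e)^n\le22^n.$$

Extract the coefficient of $\lambda^D$ and set $t=\mathrm i$. The resulting error in $V$ is at most $6^D22^{2n}\eta\le(1+m^6)e^{-m^2}$. Polynomially many bits of precision suffice for the arithmetic. □

### 6.2 From decisions to likelihoods

A *hop* is a pair of sets $H=\{h,j,j+s\}$ and $H'=\{h,j,j+2s\}$, where $s=\pm1$ and $h,j,j+s,j+2s$ are distinct elements of $\{0,\dots,W+2\}$.

**Lemma 5.** *There is $C_*=C_*(\delta)$ with the following property. Let $\mathcal A$ be a polynomial-time procedure, and suppose that*

$$C_*m^2\le K\le e^m,\qquad C_*m^2\le l\le mK,\qquad\Delta_{\mathcal A}(K,l)\le e^{-C_*m^3}.\tag{4}$$

*Then, for any $z\in[\frac1{12},1]^m$, any $r\le m$ and any hop, one can compute $\log(u_r(H')/u_r(H))$ to within $3\kappa$, in time $K^{O(1)}$ and with failure probability at most $e^{-m}$.*

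*Proof.* We build random queries whose optimal answer changes at a threshold determined by this ratio. The queries will be likely enough under the true model to force $\mathcal A$ to answer them correctly.

**The test point.** Put $x_*=j+s(\frac12+\zeta)$ with $0<\zeta<\frac12$, and let $g_i=f_{j+is}(x_*)$. Then $g_1>g_0>g_2$, and every other component has density below $g_2$ at $x_*$. Fix a rational $\zeta=\zeta(\delta)$ so small that

$$p_*:=\frac{g_1-g_0}{g_1-g_2}\le\frac13.$$

It suffices to find

$$\theta_*=\log\frac{p_*}{1-p_*}-\log\frac{u_r(H')}{u_r(H)}$$

to within $2\kappa$. By (3), $|\theta_*|\le\Lambda'$ for a known $\Lambda'=O(m^2)$. Choose an integer $N=O(m^2)$ with

$$\delta^2N\ge4\Lambda',\qquad(3W)^3e^\Lambda q^N\le\kappa^2.$$

We take $C_*$ large enough that $K\ge10W$ and $l\ge m+3N$.

**The query.** For a parameter $|\theta|\le\Lambda'$, the first positions of the sample contain examples of $r+3$ fixed *planted* labels:

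- $r$ *main* labels, the $i$-th having one example at $\delta^{-2}\log z_i$;
- three *probes* $\alpha,\beta,\gamma$, with $N$ examples each and respective means $j$, $\ j+s(\frac32+\frac{\theta}{\delta^2N})$ and $h$.

The likelihood of the $i$-th main label at component $t$ is proportional to $z_i^tq^{t^2}$. The likelihood of $\beta$ at $j+2s$ is $e^\theta$ times its likelihood at $j+s$.

To give the query a density, we blur it on the scale $\rho=\kappa^3$. A planted label with $n$ examples and intended mean $\mu$ receives the examples

$$\mu+v_i-v_{i-1},\qquad1\le i\le n.$$

Here $v_0=0$, the variables $v_1,\dots,v_{n-1}$ are uniform on $[0,1]$, and $v_n$ is uniform on $[0,\rho]$, all independently. These examples have joint density $1/\rho$ on their support. Each is within 1 of $\mu$, and their sum is within $\rho$ of $n\mu$. The test point is drawn uniformly from $[x_*,x_*+\rho]$.

Next, fix a placement $\sigma_0$ that sends $(\alpha,\beta,\gamma)$ to $(j,j+s,h)$ and sends the main labels injectively into $\{0,\dots,m+2\}\setminus H$. Extend it uniformly at random to a bijection $\sigma$. Fill the rest of the sample with *background* examples, drawn from the model under $\sigma$ conditionally on their components being at least $5W$.

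Let $\mathbb Q$ be the law of the resulting labelled sample, and let $\mathbb P$ be the true law of $\mathcal L$. Posteriors and scores always refer to the true model.

**The query is not too unlikely.** On the support of the construction, the true density of $(\sigma,\mathcal L)$ divided by the constructed density is at least

$$K^{-(r+3)}\,\rho^{\,r+3}\,(1-5W/K)^l\prod_{(x,c)\text{ planted}}\frac{f_{\sigma_0(c)}(x)}K.$$

There are $O(m^2)$ planted examples, and $\log K\le m$. Each of the $r\le m$ main examples has $f_{\sigma_0(c)}(x)\ge e^{-O(m^2)}$. Each probe example has $f_{\sigma_0(c)}(x)=\Omega(1)$. Also $\rho^{r+3}\ge e^{-O(m^3)}$ and $(1-5W/K)^l\ge e^{-10m^3}$. Therefore

$$\mathbb P\ge e^{-C_2m^3}\,\mathbb Q,\tag{5}$$

where $C_2$ does not depend on $C_*$.

**The background decouples.** In the true model, the event that $|\sigma(c)-\bar x_c|>W/2$ for some seen $c$ has probability at most $2Ke^{-\delta^2W^2/8}=e^{-\Omega(m^4)}$. By (5), its posterior probability also has $\mathbb Q$-expectation $e^{-\Omega(m^4)}$.

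Call a query *good* if this posterior probability is at most $\kappa^2$ and all background examples are at least $4W$. For large $m$, a query is good with probability at least $0.98$.

For a good query, the following event has posterior probability at least $1-\kappa^2$: the main labels lie below $W$, the probes lie below $3W$, and the background labels lie at or above $3W$. Condition on this event. The planted and background labels then use disjoint ranges, and the unseen labels can always be placed in the same number of ways. So the planted labels have a law proportional to the product of their own likelihoods.

Removing the blur multiplies each of these weights by $e^{O(m^3\rho)}$, up to a common factor. Without the blur, probe positions $(t_\alpha,t_\beta,t_\gamma)$ have weight equal to the product of their three likelihoods times $u_r(\{t_\alpha,t_\beta,t_\gamma\})$.

Consider the two triples $(j,j+s,h)$ and $(j,j+2s,h)$. Since $|\theta|/(\delta^2N)\le1/4$, every other triple has likelihood product at most $q^N$ times the larger of theirs. By (3) and the choice of $N$, the other triples have total probability at most $\kappa^2$.

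Thus, up to $O(\kappa^2)$ in total variation, the posterior puts $\alpha$ at $j$. It puts $\beta$ at $j+2s$ with probability $p$ and at $j+s$ otherwise, where

$$\frac p{1-p}=e^\theta\,\frac{u_r(H')}{u_r(H)}=e^{\theta-\theta_*}\frac{p_*}{1-p_*}.$$

**The answer reveals the threshold.** On a good query, up to additive errors $O(\kappa^2)$, the scores at the test point satisfy

$$S_\alpha=g_0,\qquad S_\beta=(1-p)g_1+pg_2,\qquad S_c\le pg_1+(1-p)g_2\quad(c\ne\alpha,\beta).$$

The inequality holds because another label can occupy $j+s$ only when $\beta$ does not. Up to the same errors,

$$S_\beta-S_\alpha=(g_1-g_2)(p_*-p),\qquad S_\beta-S_c\ge(g_1-g_2)(1-2p).$$

If $\theta\le\theta_*-\kappa$, then $\beta$ beats every other label by $\Omega(\kappa)$. If $\theta\ge\theta_*+\kappa$, then $\beta$ loses to $\alpha$ by $\Omega(\kappa)$. Call an answer *misleading* if it is not $\beta$ in the first case, or is $\beta$ in the second. The integrand of (2) is non-negative, so (5) gives

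$$\Delta_{\mathcal A}(K,l)\ge e^{-C_2m^3}\cdot\frac\rho K\cdot\Omega(\kappa)\cdot P(\text{the query is good and the answer is misleading}).$$

For $C_*\ge C_2+1$ and large $m$, the last probability is at most $0.01$.

The procedure reads only $K^{O(1)}$ digits. Each observation in the query has density $O(1/\rho)$ and can be simulated to any precision in polynomial time. Those digits can therefore be sampled in time $K^{O(1)}$, to within $0.01$ in total variation. So, for every $\theta$, a simulated answer is misleading with probability at most $0.04$.

Now bisect $[-\Lambda',\Lambda']$. At each step, run $O(m)$ independent queries at the midpoint, and keep the upper half exactly when most answers are $\beta$. Except with probability $e^{-m}$, the point $\theta_*$ stays within $\kappa$ of the current interval during all $O(m^2)$ steps. Stopping at length $\kappa$ gives $\theta_*$ to within $2\kappa$. □

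The next proof uses a pair of adjacent holes to move a third one, like the mobile clusters of kinetically constrained lattice gases [16].

**Lemma 6.** *Under the hypotheses of Lemma 5, any value of $V$ at $m$-th roots of unity can be computed to within $1/4$, in time $K^{O(1)}$ and with failure probability $o(1)$.*

*Proof.* For $0\le j\le W$, put $H_j=\{j,W+1,W+2\}$. Then $u_r(H_W)=Z_r$. Summing over the position of label $r+1$ gives

$$\frac{Z_{r+1}}{Z_r}=\sum_{j<W}z_{r+1}^{\,j}\,q^{j^2}\,\frac{u_r(H_j)}{u_r(H_W)}.\tag{6}$$

We connect $H_j$ to $H_{j-1}$ by $O(W)$ hops, used in either direction. An adjacent pair moves one step to the left by

$$\{t,t+1\}\to\{t-1,t+1\}\to\{t-1,t\},$$

provided the third element is below $t-1$. Move $\{W+1,W+2\}$ in this way to $\{j+1,j+2\}$. Hop from $\{j,j+1,j+2\}$ to $\{j-1,j+1,j+2\}$, and then move the pair back.

Each ratio on the right of (6) is thus a product of $O(W^2)$ ratios supplied by Lemma 5. All terms in (6) are positive and $Z_0=1$. So we obtain $Z_m$ with relative error $O(mW^2\kappa)\le m^6\kappa$, and Lemma 4 applies. In total, Lemma 5 is called $m^{O(1)}$ times. □

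### 6.3 The lower bound

**Theorem 4. *(Lower bound of the gap)*** *There is an absolute constant $C$ for which the following holds under rETH. Fix a rational $\delta>0$. Let $l(K)$ be computable in time $K^{O(1)}$, with $\log^3K\le l(K)\le K\log K$ for large $K$. Then every polynomial-time procedure $\mathcal A$ satisfies*

$$\Delta_{\mathcal A}(K,l(K))>\exp\Big(-(\log K)^3\,e^{C\sqrt{\log\log K}}\Big)$$

*for infinitely many $K$.*

*Proof.* Take $C=3C_0+1$, and suppose that the inequality fails for all large $K$. Consider a formula with $k$ clauses and at most one satisfying assignment. Apply Theorem 3, and put $K=2^{\lceil k/\log k\rceil}$.

We have $k\le m\le ke^{C_0\sqrt{\log k}}$ and $\log K=\Theta(k/\log k)$. So, for large $k$, the conditions on $K$ and $l$ in (4) hold. The condition on the gap holds too, because

$$(\log K)^3e^{C\sqrt{\log\log K}}=k^3e^{(C-o(1))\sqrt{\log k}}\ge C_*m^3.$$

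Lemma 6 and rounding give the integer $V(\omega^{a_1},\dots,\omega^{a_m})$. Dividing it by $(m-\nu)!$ and reducing modulo 5 decides satisfiability. If the resampling in Lemma 3 is stopped after $k$ attempts, the whole algorithm has bounded error and runs in time $K^{O(1)}=2^{o(k)}$. This contradicts Fact 1. □

Exact optimality is excluded under a weaker hypothesis.

**Corollary 1.** *Fix a rational $\delta>0$ and any $\varepsilon>0$. If a polynomial-time procedure has $\Delta_{\mathcal A}(K,K)\le\exp(-K^\varepsilon)$ for all large $K$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Repeat the last proof with $l=K=m^p$, for an integer $p>\max(2,3/\varepsilon)$. This decides formulae with at most one satisfying assignment in randomised polynomial time. By Valiant and Vazirani [17], SAT reduces to that promise problem in randomised polynomial time. □

## 7 Remarks and open challenges

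### 7.1 Where does the exponent 3 come from?

Informally, a computation of size $2^m$ arises when about $m$ labels compete for the same components. On a line, this displaces about $m$ Gaussian observations by a distance of order $m$, which has probability $e^{-\Theta(m^3)}$. Polynomial time can handle $m=O(\log K)$. Lemma 1 shows that larger conflicts are this rare, and Sections 5 and 6 show that they can be hard.

### 7.2 What does the result mean for applications?

The loss from committing to one permutation is a constant when $l=K$, while the loss forced by computation is extremely small. In this model, averaging over correspondences thus recovers almost all of the difference. The constants of Algorithm 1 have not been optimised, and we make no claim about its practical speed.

### 7.3 What remains open?

The factor $e^{C\sqrt{\log\log K}}$ comes from the Behrend-type encoding in Lemma 3, and we do not know whether it can be removed. The lower bound does not cover $l$ much larger than $K\log K$, and the upper bound does not cover mixtures in higher dimensions. Our benchmark is the best of all classifiers. We have not determined the complexity of the best classifier that is required to output a permutation.

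## 8 Summary

In the equally spaced Gaussian model of [1] with $l=K$, the probability of error of $\mathrm{PC}_{\mathrm{SSL}}$ exceeds the optimum by a constant. Truncated averaging reduces this gap to $\exp(-A\log^3K)$ in polynomial time. Under rETH, for $\log^3K\le l\le K\log K$, no polynomial-time procedure achieves a larger exponent than 3 for all large $K$.
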